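# The Price of Monotone Rules: A Sharp Margin Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule learners enforce monotonicity constraints by admitting only monotone rules. We determine the worst-case cost of this restriction for every fixed number $m\ge5$ of attributes. If a classifier is monotone on the whole attribute space and unrestricted rules represent it with margin $\gamma$, then monotone rules represent it with margin $\Omega(\gamma^{m-2})$. For some classifiers they cannot exceed $O(\gamma^{m-2})$, and neither can monotone trees with a bounded number of leaves. For $m=4$ the two bounds agree up to a logarithm. We draw consequences for the margin bound of the LPRules algorithm and for the size of unweighted votes.

## 1. Introduction

A domain expert often knows that a better value of an attribute should never lower the class of an object. The simplest way to respect this knowledge is to combine, with positive weights, components that are monotone themselves. This is done with rules (Dembczyński et al., 2008) and with boosted trees (Hu et al., 2023).

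Kotłowski and Słowiński (2009) gave the approach a statistical basis. Their algorithm, LPRules, relabels the sample to make it monotone and then maximizes the margin over ensembles of monotone rules. Two results support it. Their Theorem 3 shows that a separating ensemble exists, using one rule per object, which gives margin $1/n$ on $n$ objects. Their Theorem 5 bounds the regret by a quantity of order $1/(\hat\gamma\sqrt n)$, where $\hat\gamma$ is the margin attained. The strength of the method's guarantee therefore depends on how much margin is lost by admitting only monotone rules.

Costs of monotone components are known in other models. Ajtai and Gurevich (1987) and Chen et al. (2017) separated monotone from general circuits of constant depth. Mikulincer and Reichman (2022) proved an exponential separation for threshold networks. These results let the dimension grow, and their unrestricted models are deeper than a vote of rules. In fixed dimension, positive combinations of orthant indicators form a proper subclass of the monotone functions (Fang et al., 2021), but this concerns real values rather than signs. For the margin we know of no earlier separation. The only guarantee we know comes from using one rule per minimal positive point, which turns margin $\gamma$ into $\Omega(\gamma^{m-1})$.

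In this paper we show that the true exponent is $m-2$ for every $m\ge4$. We first construct a classifier for which monotone rules lose this much. We then show that no monotone classifier is worse, by covering its decision boundary with local ensembles of many different sizes. In the last part we apply both results to LPRules.

## 2. Problem Statement

Let $X=X_1\times\dots\times X_m$, where $X_j=\{0,\dots,n_j\}$. We write $x\succeq x'$ if $x_j\ge x_j'$ for all $j$. A function is *monotone* if it preserves this order. LPRules reduces ordinal problems to binary ones, so we consider classifiers $h\colon X\to\{-1,1\}$. Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on $m$, and in Section 3 also on the number of leaves. They never depend on the $n_j$.

A *box* is a product of intervals. An *unrestricted rule* is a function $\pm\mathbb 1[x\in R]$, where $R$ is a box. A *monotone rule* has the form $\mathbb 1[x\succeq u]$ or $-\mathbb 1[x\preceq u]$, which includes the constants $\pm1$. An *ensemble* is a nonnegative combination of rules, and its *weight* is the sum of its coefficients.

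Let $\gamma(h)$ be the largest value of $\min_x h(x)f(x)$ over ensembles $f$ of unrestricted rules with weight 1. For monotone $h$, define $\gamma_+(h)$ in the same way with monotone rules. Equivalently, $1/\gamma(h)$ and $1/\gamma_+(h)$ are the least weights that allow $hf\ge1$ on $X$. We study

$$\Gamma_m(\gamma)=\inf\{\gamma_+(h): h\text{ monotone},\ \gamma(h)\ge\gamma\},$$

where the infimum also ranges over all spaces $X$ with $m$ attributes.

**Theorem 1.** *Let $0<\gamma\le1$. For $m\ge5$,*
$$c\,\gamma^{m-2}\le\Gamma_m(\gamma)\le C\gamma^{m-2}.$$
*For $m=4$, we have $c\,\gamma^2/\log(2/\gamma)\le\Gamma_4(\gamma)\le C\gamma^2$.*

The two sides follow from Theorems 2 and 3 below. The unrestricted ensemble need not be a monotone function. Only its sign must be monotone.

Call $u$ *positive* if $h(u)=1$, and *minimal* if it is positive and dominates no other positive point. Distinct minimal points are incomparable. Suppose that $hf\ge1$ and $f$ has weight $Q$. If $u$ is minimal and $u_j>0$, then boxes of total weight at least 2 have a face between $u_j-1$ and $u_j$. Each attribute thus takes $O(Q)$ values on minimal points, and there are $O(Q^{m-1})$ such points. The ensemble $2\sum_u\mathbb 1[x\succeq u]-1$ gives the bound $\Omega(\gamma^{m-1})$ mentioned above.

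Notice that monotonicity on all of $X$ is needed. The objects $(t,\,n-t,\,t\bmod 2)$, $t=1,\dots,n$, with labels $(-1)^t$, form a monotone data set. Unrestricted rules separate it with margin $1/2$. Every monotone rule has correlation at most $1/n$ with the labels, so monotone ensembles have margin at most $1/n$.

## 3. A Hard Classifier

We prove the negative result for a wider class of base classifiers. A *$k$-leaf tree* is any function $X\to[-1,1]$ that is constant on each part of a partition of $X$ into at most $k$ boxes. A monotone rule is a monotone $(m+1)$-leaf tree.

**Theorem 2.** *Fix $m\ge3$ and $k\ge2$. For every integer $q\ge1$ there are a space $X$, a monotone classifier $h$ with $\gamma(h)\ge c/q$, and a distribution $\mu$ supported on $(2k+2)q^{m-2}$ points, such that every monotone $k$-leaf tree $b$ satisfies*
$$\mathbb E_\mu\,h(x)b(x)\le C/q^{m-2}.$$

By averaging, no convex combination of such trees has a larger margin, even on the support of $\mu$. This is the discriminator argument of Hajnal et al. (1993).

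The construction starts from a staircase in two attributes. It is related to the classical fact that orthant orders are weaker than stochastic dominance (Müller & Stoyan, 2002). On $\{0,\dots,k\}^2$ let $H(z)=\mathbb 1[z_1+z_2\ge k]$, and put
$$\bot=(0,0),\quad \top=(k,k),\quad u^a=(a,k-a),\quad d^a=(a,k-1-a).$$
Define $\psi(\bot)=2k-1$ and $\psi(\top)=-(2k-1)$. For $0\le a<k$, define $\psi(u^a)=2$ and $\psi(d^a)=-2$. Elsewhere $\psi=0$. Then $\sum\psi=0$ and $\sum|\psi|=8k-2$.

**Lemma 1.** *Every monotone $k$-leaf tree $g$ on $\{0,\dots,k\}^2$ satisfies $\sum_z\psi(z)g(z)\le-(g(\top)-g(\bot))$.*

*Proof.* The sum equals
$$g(\top)-g(\bot)-2\sum_{a<k}\big[g(\top)-g(u^a)+g(d^a)-g(\bot)\big],$$
and every bracket is nonnegative. Two of the $k+1$ points $u^0,\dots,u^k$ share a leaf, say $u^a$ and $u^{a'}$ with $a<a'$. This leaf is a box, so it contains $d^a$. The $a$-th bracket then equals $g(\top)-g(\bot)$. □

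We now add $r=m-2$ attributes. Let $L=8k+1$, $T=(r+L)q$ and
$$\Xi=\{0,\dots,q-1\}^{r-1}\times\{0,\dots,T\}.$$
The *level* of $\xi\in\Xi$ is $|\xi|=\sum_i\xi_i$. Each level from $rq-1$ to $T$ contains exactly $q^{r-1}$ points. The shift $\xi\mapsto\xi+e_r$ is a bijection between consecutive levels in this range.

For $\nu=0,\dots,q-1$, put $\tau_\nu=T-L(\nu+1)$ and define the *window* $W_\nu=\{\tau_\nu-1,\dots,\tau_\nu+L\}$. All windows lie in the above range. For a function $\phi$ on $\Xi$, write $\phi[t]=\sum_{|\xi|=t}\phi(\xi)$.

**Lemma 2.** *Let $\Xi$ be partitioned into $O(1)$ boxes, called cells, and let $\varepsilon=1/(8k)$. There are numbers $E_\nu\ge0$ with $\sum_\nu E_\nu=O(1)$ such that every $\phi\colon\Xi\to[0,2]$ that is constant on cells satisfies*
$$|\phi[t]-\phi[t']|\le\varepsilon\,\phi[t']+E_\nu\qquad\text{for all }t,t'\in W_\nu .$$

*Proof.* Let $N(t)$ count the points of one cell at level $t$. Translate the lowest corner of the cell to the origin. Summing over points of the cell, for $t\ge0$ we get
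$$(t+1)N(t+1)=\sum_{|\xi|=t+1}\sum_i\xi_i\le\sum_{|\xi|=t}\sum_i(\xi_i+1)=(t+r)N(t).$$
The symmetric inequality holds from the highest corner.

Choose an integer constant $K$ with $(1+r/K)^{L+1}\le1+\varepsilon$. If a window is at distance at least $K$ from both extreme levels of the cell, then $|N(t)-N(t')|\le\varepsilon N(t')$ on it. Only $O(1)$ other windows exist, and on them $N\le(K+L+2)^r$. Summing over the cells proves the claim. □

*Proof of Theorem 2.* Let $X=\{0,\dots,(k+1)q-1\}^2\times\Xi$, with points $x=(z,\xi)$. Place $q$ copies of $\{0,\dots,k\}^2$ along the diagonal of the first factor, the $\nu$-th shifted by $(k+1)\nu$ in both attributes. Let $H_\nu(z)$ be the value of $H$ at the point of the $\nu$-th copy nearest to $z$. Define
$$p(z,\xi)=|\xi|+L\sum_\nu H_\nu(z)-T+\tfrac12,\qquad h=\operatorname{sgn}p.$$
The function $p$ is monotone and $|p|\ge1/2$. Each $H_\nu$ is a sum of $k+1$ box indicators, and $|\xi|$ is a sum of $O(q)$ of them. Hence $2p$ is a sum of $O(q)$ unrestricted rules, and $\gamma(h)\ge c/q$.

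Consider the $\nu$-th copy in its local coordinates, and write $\tau=\tau_\nu$. There $h=1$ exactly when $|\xi|\ge\tau+L-LH(z)$. Assign the levels
$$t(\top)=\tau-1,\quad t(u^a)=\tau,\quad t(d^a)=\tau+L-1,\quad t(\bot)=\tau+L.$$
For $\psi(z)\neq0$ and $|\xi|=t(z)$, the label $h(z,\xi)$ is the sign of $\psi(z)$. Give each such point mass $|\psi(z)|$. Over all copies the total mass is $(8k-2)q^{m-2}$, and we normalize it to obtain $\mu$.

Fix a monotone $k$-leaf tree $b$, and write $b_z=b(z,\cdot)$. Cut $\Xi$ along all faces of the leaves, and along these faces shifted by $e_r$. This gives $O(1)$ cells, the same for all copies, to which we apply Lemma 2. The unnormalized contribution of the $\nu$-th copy is
$$\sum_z\psi(z)\,b_\bot[t(z)]+\sum_z\psi(z)\,(b_z-b_\bot)[t(z)].\tag{1}$$

For the first sum, let $\Delta(\xi)=b_\bot(\xi)-b_\bot(\xi-e_r)$, with $\Delta=0$ when $\xi_r=0$. This function is constant on cells and takes values in $[0,2]$. Since $\Delta[t]=b_\bot[t]-b_\bot[t-1]$, the first sum equals
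$$(2k-1)\big(\Delta[\tau]+\Delta[\tau+L]\big)-\sum_{t=\tau+1}^{\tau+L-1}\Delta[t].$$
By Lemma 2 this is at most
$$4k\big((1+\varepsilon)\Delta[\tau]+E_\nu\big)-8k\big((1-\varepsilon)\Delta[\tau]-E_\nu\big)\le12kE_\nu.$$

For the second sum, let $\phi_z=b_z-b_\bot$, so that $0\le\phi_z\le\phi_\top\le2$. Applying Lemma 1 to $b(\cdot,\xi)$ for each $\xi$ at level $\tau$ gives $\sum_z\psi(z)\phi_z[\tau]\le-\phi_\top[\tau]$. By Lemma 2, replacing $\tau$ with $t(z)$ changes the left side by at most $8k(\varepsilon\phi_\top[\tau]+E_\nu)$. The second sum is therefore at most $8kE_\nu$.

Thus (1) is at most $20kE_\nu$. The sum over all copies is $O(1)$, and division by the total mass finishes the proof. □

On this data set of $n=(2k+2)q^{m-2}$ objects, one rule per object is optimal up to a constant. Unrestricted rules attain margin $\Omega(n^{-1/(m-2)})$ on the same data.

## 4. Local Rule Ensembles

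We turn to the converse. Let $m\ge4$, let $h$ be monotone and nonconstant, and let $Q=1/\gamma(h)$. Fix
$$p=\sum_Ra_R\mathbb 1[x\in R],\qquad\sum_R|a_R|\le Q,\qquad hp\ge1.$$

Away from its faces of codimension two, a box behaves like a condition on one attribute. Overmars and Yap (1991) used this fact to compute volumes of unions of boxes. We use it to approximate $p$ locally by an additive function.

Put $\eta=1/(8m(2m+5))$. We say that $R$ *bends* in a box $B$ if $\mathbb 1[t\in R_j]$ is nonconstant on $B_j$ for at least two attributes $j$. The box $B$ is *flat* if the boxes bending in it have $\sum|a_R|\le\eta$.

Write $(x_{-j},t)$ for $x$ with its $j$-th value replaced by $t$. If $B$ is flat, $x,x'\in B$ and $t,t'\in B_j$, then
$$\big|p(x_{-j},t)-p(x_{-j},t')-p(x'_{-j},t)+p(x'_{-j},t')\big|\le\eta,\tag{2}$$
since only bending boxes contribute, each by at most $|a_R|$.

For a minimal point $u$, let $P=p(u)\ge1$ and $\pi_j(t)=p(u_{-j},t)$. Minimality of $u$ and monotonicity of $h$ give
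$$\pi_j(t)\ge1\ \text{ for }t\ge u_j,\qquad\pi_j(t)\le-1\ \text{ for }t<u_j.\tag{3}$$
The function $\pi_j$ need not be monotone, so we define
$$\alpha_j(t)=\begin{cases}\max_{u_j\le t'\le t}\pi_j(t')-P,&t\ge u_j,\\ \min_{t\le t'\le u_j}\pi_j(t')-P,&t<u_j,\end{cases}\qquad\lambda(x)=P+\sum_j\alpha_j(x_j).$$
Each $\alpha_j$ is nondecreasing and vanishes at $u_j$.

**Lemma 3.** *If $B$ is flat and contains $u$, then $h\lambda\ge1/2$ on $B$.*

*Proof.* By (2) and telescoping, $F(x)=P+\sum_j(\pi_j(x_j)-P)$ is within $m\eta\le1/2$ of $p$ on $B$. So $hF\ge1/2$ there. We replace $\pi_j-P$ by $\alpha_j$, one attribute at a time, and check that this inequality survives.

Suppose $x_j\ge u_j$. The new value at $x$ is at least the old one, which settles the case $h(x)=1$. It also equals the old value at some $x'\preceq x$ in $B$. If $h(x)=-1$, then $h(x')=-1$, so this value is at most $-1/2$. The case $x_j<u_j$ is symmetric. □

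If $X$ itself is flat, then $2\lambda$ is an ensemble of monotone rules of weight $O(Q)$ with $2h\lambda\ge1$, and we are done. From now on, $X$ is not flat.

We grow a box around each minimal point $u$. Give a value $t>u_j$ the *priority* $\alpha_j(t)$, and a value $t<u_j$ the priority $-\alpha_j(t)-P/2$. Priorities are nonnegative and do not decrease as $t$ moves away from $u_j$. Start from $A^0=\{u\}$. Obtain $A^{\kappa+1}$ from $A^\kappa$ by extending one interval by one adjacent value, choosing the least priority.

Let $\overline A$ denote a box $A$ extended by one value on every side where this is possible. Stop at the first $\kappa$ for which $\overline{A^\kappa}$ is not flat, and put $A=A^\kappa$.

- If $\kappa=0$, set $B=A$ and $s=0$.
- If $\kappa\ge1$, set $B=\overline{A^{\kappa-1}}$ and let $s$ be the priority of the last value added.

In both cases $B$ is flat and contains $A$. The greedy order gives
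$$-s-P/2\le\alpha_j(t)\le s\qquad\text{for }t\in A_j.\tag{4}$$
For $\kappa\ge1$ it also gives, for $t\in B_j\setminus A^{\kappa-1}_j$,
$$\alpha_j(t)\ge s\ \text{ if }t>u_j,\qquad\alpha_j(t)\le-s-P/2\ \text{ if }t<u_j.\tag{5}$$
In particular, (5) applies to every endpoint of $B_j$ that is not the corresponding endpoint of $X_j$.

Call an ensemble $g$ of monotone rules *safe* if $hg\ge0$ on all of $X$. It *covers* a point $u'$ if $g(u')\ge1$. Sums of safe ensembles are safe, and $\mathbb 1[x\succeq u]$ is safe for every positive $u$. The next lemma covers a whole neighborhood of $u$ at a cost linear in its radius. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

**Lemma 4.** *If $s\ge P$, there is a safe ensemble of weight at most $2^{m+1}s$ that covers every positive point $u'$ with $\sum_j\alpha_j(u'_j)_-\le s/2$.*

*Proof.* Here $\kappa\ge1$. Let $\hat x$ be the point of $B$ nearest to $x$, and put
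$$U(x)=\sum_j\alpha_j(\hat x_j)_+,\qquad D(x)=\sum_j\alpha_j(\hat x_j)_-,$$
$$g(x)=(s-D(x))_+^m-(s-P-U(x))_+^m.$$

For $\sigma\ge0$ and $d\succeq0$, we have $(\sigma-\sum_jd_j)_+^m=\sigma^m\Pr(\zeta\succeq d)$, where $\zeta$ is uniform on the simplex $\{\zeta\succeq0:\sum_j\zeta_j\le\sigma\}$. For fixed $\zeta$, the conditions $\alpha_j(\hat x_j)_-\le\zeta_j$ define a set $\{x\succeq w\}$. The conditions $\alpha_j(\hat x_j)_+\le\zeta_j$ define a set $\{x\preceq w\}$. Hence $g$ is an ensemble of monotone rules of weight at most $2s^m$.

The two arguments in the definition of $g$ differ by $\lambda(\hat x)$. If $g(x)>0$, then $\lambda(\hat x)>0$ and $D(x)<s$. By (5), no value of $x$ lies below the corresponding interval of $B$, so $x\succeq\hat x$. Lemma 3 gives $h(\hat x)=1$, and thus $h(x)=1$. Symmetrically, $g(x)<0$ implies $x\preceq\hat x$ and $h(x)=-1$. So $g$ is safe.

For $u'$ as in the statement, $D(u')\le s/2$, so no value of $u'$ lies below $B$. If $u'\in B$, then $\lambda(\hat u')\ge1/2$ by Lemma 3. Otherwise $U(u')\ge s$ by (5), and the same inequality holds. With $a=s-D(u')\ge s/2\ge1/2$, we obtain
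$$g(u')\ge a^m-(a-\tfrac12)^m\ge a^{m-1}/2\ge s^{m-1}/2^m.$$
Rescaling $g$ proves the lemma. □

## 5. Covering the Decision Boundary

We say that $R$ *stops* a minimal point $u$ if $R$ bends in $\overline A$. By construction, the boxes stopping $u$ have $\sum|a_R|>\eta$. Our plan is to cover all points stopped by one box $R$ with weight about $Q^{m-3}$. The exponent arises because a face of codimension two meets the decision boundary in a set of dimension $m-3$.

A *slice* is obtained by fixing the values of two attributes. The remaining $m-2$ attributes are *free*. For $v$ in a slice, let $v^+$ and $v^-$ be obtained by raising and lowering every free value by one. We call $v$ a *frontier point* if one of its free values is an endpoint of its domain, or if $h(v^-)=-1$ and $h(v^+)=1$.

**Lemma 5.** *Each box $R$ determines $O(1)$ slices with the following property. If $R$ stops $u$, then one of these slices has a frontier point $v\in A$ such that $v_j>u_j$ for at most two attributes $j$.*

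*Proof.* Suppose $R$ bends in $\overline A$ in attributes $i$ and $i'$. A face of $R$ separates two consecutive values of $\overline A_i$, and at least one of them belongs to $A_i$. Call it $v_i$, and choose $v_{i'}$ likewise. This gives one of $O(1)$ slices determined by $R$.

Let $v^0$ be the point of this slice whose free values are those of $u$. If $\kappa=0$, then $v^0=u$ is a frontier point. Assume $\kappa\ge1$.

Suppose $h(v^0)=1$. Lower the free values, one step at a time, towards the lowest corner of $A^{\kappa-1}$. Halt at the first $v$ that has an extreme free value or satisfies $h(v^-)=-1$. The walk does halt, because at its end (4) and (5) give
$$\lambda(v^-)\le P+2s-(m-2)(s+P/2)\le0,$$
and Lemma 3 applies. If no free value of $v$ is extreme, then $h(v^+)=1$. Indeed, $v^+$ dominates either $v^0$ or the positive point $w^-$, where $w$ precedes $v$ in the walk. Only $v_i$ and $v_{i'}$ can exceed the values of $u$.

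Suppose $h(v^0)=-1$. The number $e$ of attributes $j\in\{i,i'\}$ with $v_j<u_j$ is then 1 or 2. Choose $e$ free attributes and raise them, one step at a time, towards the top of $A^{\kappa-1}$. Halt at the first $v$ that has an extreme free value or satisfies $h(v^+)=1$. The walk does halt, because at its end
$$\lambda(v^+)\ge P-e(s+P/2)+es\ge0.$$
As before, $v$ is a frontier point. It exceeds $u$ in at most $e+(2-e)=2$ attributes. □

Define the *scale* of $u$ as the power of two $S$ with $S\le s+P<2S$. Then $1\le S\le3Q$. By (3) and (4),
$$|\pi_j(t)|<2S\qquad\text{for }t\in A_j.\tag{6}$$

Give the gap between two consecutive values of $X_j$ the total $|a_R|$ of the boxes having a face there. The gaps of one attribute sum to at most $2Q$. For each $S$, split $X_j$ greedily into $O(Q/S)$ intervals, called *blocks*, whose internal gaps sum to at most $\eta S$. Moving one value inside its block changes $p$ by at most $\eta S$.

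Fix $R$. For each $u$ stopped by $R$, choose a slice and a point $v$ as in Lemma 5. We put two such points $u$ in the same *group* if they agree in all of the following:

- the scale $S$, the slice, and whether $s\ge P$;
- for every $j$, the block containing $v_j$;
- for every $j$, the sign of $v_j-u_j$;
- for every $j$, the integer $\lfloor\pi_j(v_j)/(\eta S)\rfloor$.

**Lemma 6.** *There are $O((Q/S)^{m-3})$ groups of scale $S$.*

*Proof.* By (6), only the blocks allow more than $O(1)$ choices. Fix the slice, and index the products of free blocks by vectors in $\{1,\dots,M\}^{m-2}$, where $M=O(Q/S)$. Only $O(M^{m-3})$ products contain an extreme free value.

Consider frontier points $v,v'$ in the other products. The index of $v'$ cannot exceed that of $v$ by at least 2 in every coordinate, since the negative point $v'^-$ would then dominate the positive point $v^+$. Each line in direction $(1,\dots,1)$ therefore contains at most two indices of such products. There are $O(M^{m-3})$ lines. □

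**Lemma 7.** *Every group of scale $S$ is covered by a safe ensemble of weight $O(S)$.*

*Proof.* Let $u,u'$ be distinct members, with primes marking the objects associated with $u'$. Let $J_j$ be the union of $B_j$ and the block of $v_j$, and define $J'_j$ likewise. These are intervals, and both contain $v_j$ and $v'_j$. We first show that
$$|\pi_j(t)-\pi'_j(t)|\le\rho:=\frac S{8m}\qquad\text{for }t\in J_j\cap J'_j.\tag{7}$$

For $t\in J_j$, the increments $\pi_j(t)-\pi_j(v_j)$ and $p(v_{-j},t)-p(v)$ differ by at most $2\eta S$. On $B_j$ this follows from (2), and on the block each increment is at most $\eta S$ in absolute value. The same holds for $u'$.

Since $v$ and $v'$ lie in the same blocks, $p(v_{-j},t)-p(v)$ and $p(v'_{-j},t)-p(v')$ differ by at most $2m\eta S$. Finally, $|\pi_j(v_j)-\pi'_j(v'_j)|\le\eta S$. The errors add up to $(2m+5)\eta S=\rho$, which proves (7).

*Groups with $s\ge P$.* Here $s,s'\ge S/2$. Consider an attribute with $u'_j<u_j$. We claim that the interval $I=\{u'_j,\dots,u_j-1\}$ lies in $J_j\cap J'_j$.

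- Suppose $v_j\ge u_j$. Then $I\subseteq J'_j$. If $u'_j\notin J_j$, then (5) gives $t\in I\cap B_j$ with $\pi_j(t)\le P/2-s\le-S/4$. But $\pi'_j(t)\ge1$ by (3), contradicting (7).
- Suppose $v_j<u_j$. Then $v'_j<u'_j$, so $I\subseteq J_j$. If $u_j-1\notin J'_j$, then (5) gives $t\in I\cap B'_j$ with $\pi'_j(t)\ge P'+s'\ge S$. But $\pi_j(t)\le-1$, again contradicting (7).

By (3) and (7), it follows that $\pi_j\ge-\rho$ on $I$, and that $P'=\pi'_j(u'_j)\le\rho$. The points $u,u'$ are incomparable, so both orders occur among the attributes. Exchanging their roles gives $P\le\rho$.

Therefore $\alpha_j(u'_j)\ge-2\rho$ for every $j$, and
$$\sum_j\alpha_j(u'_j)_-\le2m\rho=S/4\le s/2.$$
The ensemble of Lemma 4, built at any one member, covers the entire group.

*Groups with $s<P$.* We show that such a group has $O(S)$ members, so that one rule per member suffices.

Here $P>S/2$. By (3), the gap just below $u_j$, if there is one, has weight greater than $S/2$. Hence every $u_j$ is the first value of a block. In particular, all members agree on the attributes with $v_j=u_j$.

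They also agree on the attributes with $v_j<u_j$. Indeed, if $v'_j<u'_j<u_j$, then $u'_j\in J_j\cap J'_j$ and $\pi'_j(u'_j)-\pi_j(u'_j)>S/2$, contradicting (7).

At most two attributes remain, those with $v_j>u_j$. If there are none, the group has one member. Otherwise every member has $\kappa\ge1$. Fix one remaining attribute $j$. Since members are incomparable, they have distinct values $u_j$.

Define a point $z$ as follows. On each remaining attribute it takes the first value of the common block of $v$. On the other attributes it takes the common value of the members. Then $z$ lies in the box $A$ of every member, and $z_j\ge u_j$.

Put $\phi(t)=p(z_{-j},t)$ and $\theta(u)=\phi(u_j)-P$. By (2),
$$|\phi(t)-\theta(u)-\pi_j(t)|\le\eta\qquad\text{for }t\in B_j.\tag{8}$$
Taking $t=z_j$ and using (6), we see that all values $\theta(u)$ lie within $2S+\eta$ of $\phi(z_j)$.

If $u'_j<u_j$, then $t=u_j-1$ belongs to $B_j\cap B'_j$. By (3) and (8),
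$$\theta(u')+1-\eta\le\phi(t)\le\theta(u)-1+\eta.$$
The values $\theta(u)$ are thus at least 1 apart, and the group has $O(S)$ members. □

We can now assemble the ensemble.

**Theorem 3.** *Let $h$ be monotone on $X$, and let $Q=1/\gamma(h)$. Then $1/\gamma_+(h)=O(Q^{m-2})$ for $m\ge5$, and $1/\gamma_+(h)=O(Q^2\log(2Q))$ for $m=4$.*

*Proof.* A constant classifier is itself a monotone rule, and the case of flat $X$ was settled after Lemma 3. Otherwise, Lemmas 6 and 7 give, for each $R$, a safe ensemble $g_R$ covering all minimal points stopped by $R$. Its weight is at most
$$C\sum_{S=1,2,4,\dots;\ S\le3Q}S\,(Q/S)^{m-3}.$$
This is $O(Q^{m-3})$ for $m\ge5$ and $O(Q\log(2Q))$ for $m=4$.

Let $g=\eta^{-1}\sum_R|a_R|\,g_R$. This ensemble is safe. Each minimal point is stopped by boxes of total weight greater than $\eta$, so $g$ covers it. Since $g$ is monotone, $g\ge1$ at all positive points, while $g\le0$ at all negative points. Hence $h\cdot(2g-1)\ge1$, and $2g-1$ has the stated weight. □

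Theorem 3 gives the lower bounds of Theorem 1. Theorem 2, with $k=m+1$ and $q=\lfloor c/\gamma\rfloor$, gives the upper bounds for $\gamma\le c$. For larger $\gamma$ they follow from $\Gamma_m\le1$.

## 6. Consequences for Learning

For two classes, Theorem 5 of Kotłowski and Słowiński (2009) bounds the regret, with probability $1-\delta$, by a constant times
$$\sqrt{\frac{\log(2/\delta)}n}+\frac1{\hat\gamma}\sqrt{\frac mn}.\tag{9}$$
Let $\hat\gamma$ be the best margin of monotone rules on the monotonized sample. We can now determine its worst-case order for noise-free labels.

**Corollary 1.** *Let $m\ge5$ and $0<\gamma\le1$. If the labels are given by a monotone classifier $h$ with $\gamma(h)\ge\gamma$, then $\hat\gamma\ge c\gamma^{m-2}$ on every sample. For some such $h$ and some distribution of $x$, with probability at least $1-\delta$,*
$$\hat\gamma\le C\Big(\gamma^{m-2}+\sqrt{\log(2/\delta)/n}\Big).$$

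*Proof.* Monotonization changes no label, so the first claim follows from Theorem 3. For the second, take $h$ and $\mu$ from Theorem 2, with $k$ and $q$ as above (the claim is trivial for $\gamma>c$). The margin $\hat\gamma$ is at most the largest empirical mean of $h(x)b(x)$ over monotone rules $b$. Upper orthants and lower orthants each have VC dimension at most $m$. With probability $1-\delta$, these means are therefore uniformly within $C\sqrt{\log(2/\delta)/n}$ of their expectations (Devroye & Lugosi, 2001). The expectations are at most $C\gamma^{m-2}$. □

At a fixed confidence level, making (9) smaller than a sufficiently small constant thus takes $\Theta(\gamma^{-2(m-2)})$ examples in the worst case. With unrestricted rules, the margin bound of Koltchinskii and Panchenko (2002) needs only $O(\gamma^{-2})$, although the learned classifier may then fail to be monotone. This is a statement about the guarantee (9). We do not claim the same lower bound on the actual risk of LPRules.

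The exponent also governs the size of simple votes. An *unweighted vote* is a sum of rules, with repetitions allowed, that vanishes nowhere. It computes the classifier given by its sign.

**Corollary 2.** *Let $m\ge5$ and $N\ge2$. A monotone classifier computed by an unweighted vote of at most $N$ unrestricted rules is computed by an unweighted vote of $O(N^{m-2}\log^{m-1/2}N)$ monotone rules. Some such classifiers require $\Omega(N^{m-2})$.*

*Proof.* A vote of $N$ rules has margin at least $1/N$. The lower bound follows from Theorem 2, where $2p$ is a vote of $O(q)$ rules.

For the upper bound, Theorem 3 gives an ensemble $f$ of weight 1 and margin $\Omega(N^{-(m-2)})$. We use the following theorem of Aistleitner et al. (2018). For every probability measure on $[0,1]^m$ and every $M\ge2$, some $M$ points have an empirical measure within $O(M^{-1}\log^{m-1/2}M)$ of it on all boxes anchored at the origin.

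Embed $X$ in $[0,1]^m$, preserving the order. Apply this theorem to the distribution of the corners of the rules $\mathbb 1[x\succeq u]$ in $f$, and, after reflection, to that of the rules $-\mathbb 1[x\preceq u]$. Use $\lceil\omega M\rceil+2$ points for a part of weight $\omega$. We obtain a sum of $O(M)$ monotone rules within $O(\log^{m-1/2}M)$ of $Mf$ everywhere. It has the sign of $f$ when $M\ge CN^{m-2}\log^{m-1/2}N$. □

## 7. Summary

We determined the worst-case loss of margin caused by admitting only monotone rules, for classifiers that are monotone on the whole attribute space. For fixed $m\ge5$, margin $\gamma$ becomes $\Theta(\gamma^{m-2})$, and monotone trees of any bounded size do not improve the exponent. The hard classifier adds a row of small staircases to a linear score. The matching construction covers the decision boundary with local ensembles and charges their weight to faces of codimension two. Two cases remain incomplete. For $m=4$ our bounds differ by one logarithm, and for $m=3$ they only place the exponent between 1 and 2.

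## References

Aistleitner, C., Bilyk, D., & Nikolov, A. (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. *Monte Carlo and Quasi-Monte Carlo Methods 2016*. Springer.

Ajtai, M., & Gurevich, Y. (1987). Monotone versus positive. *Journal of the ACM*, *34*, 1004–1015.

Chen, X., Oliveira, I. C., & Servedio, R. A. (2017). Addition is exponentially harder than counting for shallow monotone circuits. *Symposium on Theory of Computing*. arXiv:1508.03061.

Dembczyński, K., Greco, S., Kotłowski, W., & Słowiński, R. (2008). Ensemble of decision rules for ordinal classification with monotonicity constraints. *LNAI*, *5009*, 260–267.

Devroye, L., & Lugosi, G. (2001). *Combinatorial methods in density estimation*. Springer.

Fang, B., Guntuboyina, A., & Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, *49*, 769–792.

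Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., & Turán, G. (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, *46*, 129–154.

Hu, L., Aramideh, S., Chen, J., & Nair, V. N. (2023). Monotone tree-based GAMI models by adapting XGBoost. arXiv:2309.02426.

Koltchinskii, V., & Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, *30*, 1–50.

Kotłowski, W., & Słowiński, R. (2009). Rule learning with monotonicity constraints. *Proceedings of the 26th International Conference on Machine Learning*.

Mikulincer, D., & Reichman, D. (2022). Size and depth of monotone neural networks: interpolation and approximation. *Advances in Neural Information Processing Systems*, *35*. arXiv:2207.05275.

Müller, A., & Stoyan, D. (2002). *Comparison methods for stochastic models and risks*. Wiley.

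Overmars, M. H., & Yap, C.-K. (1991). New upper bounds in Klee's measure problem. *SIAM Journal on Computing*, *20*, 1034–1045.
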